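\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\mR{\mathbb R}
\def\mZ{\mathbb Z}
\def\pM{\mathbf M}
\def\cV{\mathcal V}
\def\cB{\mathcal B}
\def\cP{\mathcal P}
\def\cX{\mathcal X}

\begin{document}

\begin{center}
{\bf\Large Efficient Estimation for Generalized Linear Models with Nonrandomly Distributed Data: Two Rounds and No Pilot Sample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that $N$ observations from a generalized linear model of fixed dimension $d$ are allocated to the Workers of a distributed system in an arbitrary way. Wang, Huang, Zhu and Wang (2020) obtained an efficient estimator in two rounds by moving a pilot sample of size $n\gg\sqrt N$ to the Master. We show that a fixed number of moments, computed in $d$ shrinking cells of the covariate space, can replace this sample. The resulting two-round estimator is efficient for every allocation and any number of Workers, and each Worker sends $O(\log N)$ bits. This order is optimal for any number of rounds. The Master needs to know $d$ suitable points in the support of the covariates. A dominating measure is enough if the cost may grow by an arbitrarily slowly diverging factor. We also prove that the second round is necessary at this cost. For logistic regression with $d$ even, the number of bits per Worker needed for $\sqrt N$-consistency in one round has exact order $(\log N)(\log N/\log\log N)^{d/2}$. The lower bound holds for every $d$ and for all randomized protocols.
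\end{abstract}

\section{Introduction}

Large datasets are commonly held by many Workers that report to one Master. The records are seldom assigned to the Workers at random. They may be sorted by date, by place, or even by the response. A Worker's own data may then say almost nothing about the model of interest. We ask how much communication is needed to estimate a generalized linear model (GLM) efficiently when nothing is assumed about the allocation.

Most distributed estimators start from local fits. Examples are averaging (Zhang et al., 2013), its one-step correction (Huang and Huo, 2019), surrogate likelihoods (Jordan et al., 2019), Hessian-weighted averaging (Zhu et al., 2021), and recent higher-order expansions (Montagnani et al., 2026; Zhang, 2026). Some of these allow the covariate distribution to vary between Workers. They still rely on local fits being close to the true parameter, which fails for a general allocation.

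Three existing approaches tolerate any allocation. First, Wang et al.\ (2020) draw a uniform pilot sample of size $n$, fit the model to it, and take one Newton step on the full data. Their main theorem gives efficiency when $n^2/N\to\infty$, so far more than $\sqrt N$ records must be moved. Second, Huggins et al.\ (2017) approximate the log-likelihood by a polynomial and transmit moments in one round. For logistic regression with bounded covariates and parameters, an approximation error below $N^{-1/2}$ calls for degree of order $\log N$, and hence about $(\log N)^d$ numbers per Worker. Third, Li and Yang (2018) divide the covariate space into blocks and fit the model to one representative per block. Their guarantee needs the blocks to shrink, so the number of blocks diverges for continuous covariates. In each case the number of transmitted quantities grows with $N$. Iterating Newton's method from a crude start keeps each message short, but then the number of rounds grows.

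We show that both can stay bounded. The pilot estimator only needs error $o_p(N^{-1/4})$. In a correctly specified GLM, the parameter is determined by the regression function at $d$ linearly independent points. We therefore place a small cell around each point and let the Workers report a few sums over these cells. The sums cover a vanishing fraction of the data, but far more than $\sqrt N$ records. Because the cells are small, moments of fixed degree remove enough of the bias. Inverting the link at grouped averages goes back to Berkson (1944), and Linke and Borisov (2023) build explicit estimators for nonlinear regression from kernel smoothers. Our contribution on this side is a fixed-size additive summary that passes the $N^{-1/4}$ threshold without any smoothness of the covariate distribution.

We then show that neither the order of the message length nor the number of rounds can be reduced. Put $L=\log N/\log\log N$. For logistic regression, the bits per Worker needed for $\sqrt N$-consistency are as follows, up to constants.
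\begin{center}
\begin{tabular}{lcc}
\hline
 & Necessary & Sufficient\\
\hline
Two or more rounds & $\log N$ & $\log N$\\
One round & $L^{d/2}\log N$ & $L^{\lceil d/2\rceil}\log N$\\
\hline
\end{tabular}
\end{center}
The two-round estimator is fully efficient. The one-round estimator becomes efficient with an arbitrarily slowly diverging extra factor, and it uses roughly the square root of the number of moments needed for a polynomial approximation of the likelihood. The one-round lower bound adapts the reduction of protocols to linear sketches by Hosseini et al.\ (2018). We combine it with a rank bound for the estimating equations of logistic regression.

Section 2 presents the estimator and the associated test. Section 3 treats the optimal communication cost, and Section 4 discusses limitations. All proofs are in the Appendices.

\section{Efficient Estimation for Generalized Linear Models}

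\subsection{Maximum Likelihood Estimation}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, where $X\in\mR^d$ has an unknown law $P_X$ and $d$ is fixed. Given $X$, the response follows an exponential family with mean $\mu(X^\top\beta_0)$ and variance $V\{\mu(X^\top\beta_0)\}$. The inverse link $\mu$ is infinitely differentiable on an open interval $I$, with $\mu'\ne0$. This holds for every canonical link. Write $\ell(\beta)=\sum_i\ell_i(\beta)$ for the log-likelihood, $\dot\ell$ and $\ddot\ell$ for its derivatives, and $\pM=E\{\dot\ell_i(\beta_0)\dot\ell_i(\beta_0)^\top\}$.

Let $\hat\beta_M$ be the global maximum likelihood estimator, understood as the consistent root of $\dot\ell$. Under Conditions (C2) and (C3) below, classical theory (van der Vaart, 1998, Section 5.6) gives
\begin{equation}\label{mle}
\sqrt N(\hat\beta_M-\beta_0)=\pM^{-1}N^{-1/2}\dot\ell(\beta_0)+o_p(1)\stackrel{d}{\longrightarrow}N(0,\pM^{-1}).
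\end{equation}

The observations are divided among $K\le N$ Workers by an \emph{allocation rule}. The rule may be randomized and may depend on the whole sample, responses included. Each Worker sees its records as an unordered collection. In one \emph{round}, every Worker sends a message to the Master, which may then broadcast a reply.

In our procedures, every transmitted number is clipped to $[-N^2,N^2]$ and rounded to a multiple of $1/N$. It therefore takes $O(\log N)$ bits. If a step of a procedure is undefined, its output is set to zero.

\subsection{One-Step Estimation without a Pilot Sample}

Fix an integer $m\ge0$ and set
\[
h=N^{-1/(2m+2+d)},\qquad \kappa=\frac{m+1}{2m+2+d},\qquad \delta_N=N^{-\kappa}\sqrt{\log N}.
\]
Thus $h^{m+1}=N^{-\kappa}$ and $Nh^d=N^{2\kappa}$. The Master and the Workers agree on points $z_1,\dots,z_n\in\mR^d$, called \emph{anchors}. The $j$th \emph{cell} is $\mathcal C_j=\{i:\|X_i-z_j\|_\infty\le h\}$.

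In the first round, for each $j\le n$, every Worker sends its contribution to
\begin{equation}\label{sums}
\sum_{i\in\mathcal C_j}Y_i\qquad\text{and}\qquad\sum_{i\in\mathcal C_j}\{(X_i-z_j)/h\}^\alpha,\quad|\alpha|\le m,
\end{equation}
where $\alpha$ is a multi-index. The totals give the cell size $N_j$, the mean response $\bar Y_j$, and the function
\[
R_j(\beta)=\frac1{N_j}\sum_{i\in\mathcal C_j}\sum_{r=1}^m\frac{\mu^{(r)}(z_j^\top\beta)}{r!}\{(X_i-z_j)^\top\beta\}^r .
\]
The Master scans $j=1,2,\dots$ and keeps $z_j$ if $N_j\ge Nh^d/\log N$ and $z_j$ lies outside the span of the anchors already kept. It stops after keeping $d$ anchors. Let $\mathbf Z$ have these anchors as rows, and let $\bar Y$ and $R(\beta)$ be the corresponding $d$-vectors. With $\mu^{-1}$ applied coordinatewise, the Master computes
\[
\beta^{(0)}=\mathbf Z^{-1}\mu^{-1}(\bar Y),\qquad
\beta^{(t+1)}=\mathbf Z^{-1}\mu^{-1}\{\bar Y-R(\beta^{(t)})\}.
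\]
It broadcasts the pilot estimator $\hat\beta_p=\beta^{(m)}$.

The second round is the Newton step used by Wang et al.\ (2020). The Workers send their scores and Hessians at $\hat\beta_p$, and the Master forms
\[
\hat\beta_o=\hat\beta_p-\ddot\ell(\hat\beta_p)^{-1}\dot\ell(\hat\beta_p).
\]

Call a point $z$ \emph{regular} if $\liminf_{t\downarrow0}t^{-d}P(\|X-z\|_\infty\le t)>0$. Atoms are regular, and so are points near which a density is bounded below. In fact $P_X$-almost every point is regular, whatever $P_X$ is. We use the following conditions.
\begin{itemize}
\item[(C1)] The anchors are the first $n$ terms of a fixed sequence. For some fixed $n_0$, we have $n\ge n_0$ for all large $N$, and $z_1,\dots,z_{n_0}$ include $d$ linearly independent regular points.
\item[(C2)] The matrix $\pM$ is finite and positive definite.
\item[(C3)] For $\beta$ in a ball around $\beta_0$, we have $X^\top\beta\in I$ almost surely, and the second and third derivatives of $\ell_i$ are bounded by one integrable function of $(X_i,Y_i)$.
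\end{itemize}
Conditions (C2) and (C3) are the usual ones for maximum likelihood. Condition (C1) takes the place of $n^2/N\to\infty$, and it allows $n=d$. Neither the covariates nor the parameter space need be bounded.

\begin{theorem}\label{thm1}
Under (C1)--(C3), uniformly over $K$ and the allocation rule,
\[
\hat\beta_p-\beta_0=O_p(\delta_N),\qquad \hat\beta_o-\hat\beta_M=O_p(\delta_N^2).
\]
If $m\ge\lfloor d/2\rfloor$, then $\delta_N^2=o(N^{-1/2})$ and $\sqrt N(\hat\beta_o-\beta_0)\stackrel{d}{\longrightarrow}N(0,\pM^{-1})$.
\end{theorem}

The proof is in Appendix A. Over the two rounds each Worker sends
\[
n\Big\{1+\binom{m+d}{d}\Big\}+\frac{d(d+3)}2
\]
numbers, which does not depend on $N$ when $n$ is fixed. For example, the estimation experiments of Wang et al.\ (2020) use three independent covariates that are standard normal or uniform on $[0,1]$. The coordinate vectors $e_1,e_2,e_3$ are regular for both designs, and $m=1$ suffices. Fifteen numbers per Worker then replace the pilot sample.

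The anchors need not be known in advance.

\begin{proposition}\label{prop1}
Assume (C2) and (C3). Let $z_1,z_2,\dots$ be drawn independently of each other and of the data from a law $Q$ with $P_X\ll Q$. If $n\to\infty$, however slowly, then (C1) holds almost surely and the conclusions of Theorem \ref{thm1} hold.
\end{proposition}

The proof is also in Appendix A. A suitable $Q$ can usually be read off the model formula. One draws factor levels uniformly and continuous variables from a normal law, and then forms the intercept, dummies and interactions.

\medskip\noindent\textbf{Remark 1.} If nothing is known about $P_X$, take as anchors the covariates of a uniform subsample of size $n=o(N)$, and omit these records from (\ref{sums}). The remaining records are i.i.d.\ and independent of the anchors, so the same proof applies with $Q=P_X$. Thus, for every design, one extra round weakens the requirement $n^2/N\to\infty$ to $n\to\infty$.

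\medskip\noindent\textbf{Remark 2.} For $m=\lfloor d/2\rfloor$ the number of moments is exponential in $d$. One may instead take $m=0$, so that $\kappa=1/(d+2)$, and make $\lfloor\log_2(d+2)\rfloor$ Newton steps. By (\ref{newton}) below, each step squares the error up to $O_p(1/N)$. With $n=d$ this gives efficiency with $O(d^2)$ numbers per round and a number of rounds that does not depend on $N$.

\subsection{Likelihood Ratio Test}

The test of Wang et al.\ (2020) for $H_0:\beta=\beta_0$ carries over. It also has an equivalent form that needs no further communication.

\begin{corollary}\label{cor1}
Assume (C1)--(C3) and $m\ge\lfloor d/2\rfloor$. Under $H_0$, the statistics $2\{\ell(\hat\beta_o)-\ell(\beta_0)\}$ and $-(\hat\beta_o-\beta_0)^\top\ddot\ell(\hat\beta_p)(\hat\beta_o-\beta_0)$ differ by $o_p(1)$ and converge in law to $\chi^2(d)$.
\end{corollary}

The proof closes Appendix A.

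\section{Optimal Communication Cost}

\subsection{Two or More Rounds}

In this section the model is logistic regression with $\beta_0\in\Omega=[-1,1]^d$. The design belongs to the class $\cP$ of laws on $[0,1]^d$ with
\[
P(\|X-e_j\|_\infty\le t)\ge(t/4)^d\qquad(0<t\le1,\ 1\le j\le d).
\]
This class contains the uniform law.

A \emph{protocol} may use arbitrary messages, may know $N$ and $K$, and may use private or shared randomness. Its \emph{cost} is $B$ if each Worker sends $B$ bits in total. It is \emph{$\sqrt N$-consistent} if its output satisfies $\sqrt N(\hat\beta-\beta_0)=O_p(1)$, and \emph{efficient} if $\sqrt N(\hat\beta-\hat\beta_M)=o_p(1)$. Both properties are required uniformly over $\beta_0\in\Omega$, $P_X\in\cP$, $K\le N$ and the allocation rule.

\begin{theorem}\label{thm2}
With anchors $e_1,\dots,e_d$ and $m=\lfloor d/2\rfloor$, the two-round protocol of Section 2.2 is efficient and has cost $O(\log N)$. Every $\sqrt N$-consistent protocol, with any number of rounds, has cost at least $(d/2)\log_2N-O(1)$.
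\end{theorem}

The proof is in Appendix B.

\subsection{One Round}

Since $\kappa\to1/2$ as $m\to\infty$, one round of cost $O(\log N)$ attains the rate $N^{-1/2+\epsilon}$ for any fixed $\epsilon>0$. The rate $N^{-1/2}$ itself is more expensive. Recall that $L=\log N/\log\log N$.

\begin{theorem}\label{thm3}
Let $d\ge1$.
\begin{itemize}
\item[(a)] There is an allocation rule with $K=\lceil N^{0.04}\rceil+1$ Workers under which every one-round protocol of cost $B=o(L^{d/2}\log N)$ satisfies, for every $A>0$,
\[
\liminf_{N\to\infty}\ \sup_{\beta_0\in\Omega,\,P_X\in\cP}P\big(\sqrt N\|\hat\beta-\beta_0\|\ge A\big)\ge\frac12 .
\]
The same holds along any subsequence of sample sizes.
\item[(b)] There is a $\sqrt N$-consistent one-round protocol of cost $O(L^{\lceil d/2\rceil}\log N)$. For any $a_N\to\infty$, there is an efficient one-round protocol of cost $O(a_NL^{\lceil d/2\rceil}\log N)$.
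\end{itemize}
\end{theorem}

The two parts are proved in Appendices C and D. They show that, in every dimension, two is the smallest number of rounds that attains the optimal cost of order $\log N$. For even $d$ they determine the order of the one-round cost of $\sqrt N$-consistency.

The exponent $d/2$ has a simple source. An unbiased estimating function has the form $yw(x)-(1-y)u(x)$ with $u=e^{\beta^\top x}w$. The Workers must therefore summarize enough functions to write each $e^{\beta^\top x}$ as a \emph{ratio}. Half of the coordinates can go in the numerator and half in the denominator. Lemma \ref{lem2} shows that no choice of functions saves more than a square root.

\section{Concluding Remarks}

Under an arbitrary allocation, a GLM can be estimated efficiently in two rounds from a bounded number of sums per Worker. For logistic regression, both the order of the message length and the number of rounds are optimal.

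Several limitations remain. First, the results are asymptotic with $d$ fixed, and we report no numerical experiments. At moderate $N$ the cells may hold few records. Second, the pilot estimator relies on the mean function being correctly specified. Third, we do not know whether the extra round in Remark 1 can be avoided when nothing is known about the design. Finally, for odd $d$ the bounds of Theorem \ref{thm3} differ by a factor $L^{1/2}$.

\appendix
\section*{Appendices}

\section{Proofs of Theorem \ref{thm1}, Proposition \ref{prop1} and Corollary \ref{cor1}}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
The allocation affects the procedure only through clipping and rounding. Consider the sums for the first $n_0$ anchors, and the second-round sums at a point near $\beta_0$. Each Worker's sum is bounded by the sum of absolute values over all records, which is $O_p(N)$. So, with probability tending to one, none of them is clipped. Rounding changes each total by at most $K/N\le1$, and leaves the counts $N_j$ exact. All bounds below therefore hold for all allocations at once.

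First we consider the choice of anchors. For a regular anchor, $N_j$ is binomial with mean at least a constant multiple of $Nh^d\to\infty$. It passes the threshold with probability tending to one. By (C1), the scan then ends by $j=n_0$. An anchor outside the support of $X$ has an empty cell for large $N$. Hence the kept anchors belong to a fixed finite set of nonzero support points, and $\|\mathbf Z^{-1}\|$ is bounded. For such a point $z$, (C3) places $z^\top\beta$ in the closure of $I$ for all $\beta$ near $\beta_0$. As $z\ne0$, it follows that $z^\top\beta_0\in I$.

Second we consider the pilot estimator. The choice of anchors depends only on the covariates. Given the covariates, $\bar Y_j$ has variance $O(1/N_j)=O(\delta_N^2)$ for each kept anchor. By Taylor's theorem, its conditional mean is $\mu(z_j^\top\beta_0)+R_j(\beta_0)+O(h^{m+1})$. Rounding adds $O(1/N_j)$. Therefore
\[
\bar Y-R(\beta_0)=\mu(\mathbf Z\beta_0)+O_p(\delta_N).
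\]
In a fixed neighbourhood of $\beta_0$, both $R$ and its derivative are $O(h)$, also after rounding. The map $\mu^{-1}$ is Lipschitz near each $\mu(z_j^\top\beta_0)$. By induction the iterates are defined with probability tending to one, and
\[
\|\beta^{(0)}-\beta_0\|=O_p(h+\delta_N),\qquad
\|\beta^{(t+1)}-\beta_0\|\le O(h)\|\beta^{(t)}-\beta_0\|+O_p(\delta_N).
\]
Hence $\hat\beta_p-\beta_0=O_p(h^{m+1}+\delta_N)=O_p(\delta_N)$.

Third we consider the Newton step. Let $\tilde S=\dot\ell(\hat\beta_p)+O(1)$ and $\tilde J=\ddot\ell(\hat\beta_p)+O(1)$ be the totals received. By (C3) and the law of large numbers, $\tilde J/N\to_p-\pM$, and the third derivatives of $\ell$ are uniformly $O_p(N)$ near $\beta_0$. Expanding $0=\dot\ell(\hat\beta_M)$ around $\hat\beta_p$ gives
\begin{equation}\label{newton}
\hat\beta_o-\hat\beta_M=\tilde J^{-1}\{\tilde J(\hat\beta_p-\hat\beta_M)-\tilde S\}=O_p\big(\|\hat\beta_p-\hat\beta_M\|^2+N^{-1}\big).
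\end{equation}
This is $O_p(\delta_N^2)$. If $m\ge\lfloor d/2\rfloor$, then $2m+2>d$ and $\kappa>1/4$. The limit law now follows from (\ref{mle}). \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop1}.}
By the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12), for $P_X$-almost every $z$ the ratio of the Lebesgue measure to the $P_X$-measure of a ball centred at $z$ has a finite limit as the radius tends to zero. So $P_X$-almost every point is regular.

By (C2), $P_X$ is not concentrated on a proper subspace. The regular points outside any given proper subspace therefore have positive $P_X$-measure, and hence positive $Q$-measure. Applying this $d$ times shows that the sequence almost surely contains a basis of regular points. Theorem \ref{thm1} applies conditionally on the sequence. Its conclusions hold unconditionally by Fatou's lemma, since conditional probabilities are bounded. \qed

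\medskip\noindent\textbf{Proof of Corollary \ref{cor1}.}
Expand $\ell$ around $\hat\beta_M$, and use $\hat\beta_o-\hat\beta_M=o_p(N^{-1/2})$ and $\ddot\ell(\hat\beta_p)/N\to_p-\pM$. Both statistics equal $N(\hat\beta_M-\beta_0)^\top\pM(\hat\beta_M-\beta_0)+o_p(1)$. Now apply (\ref{mle}). \qed

\section{Proof of Theorem \ref{thm2}}

A unit vector $v$ has a coordinate with $|v_j|\ge d^{-1/2}$. If $\|x-e_j\|_\infty\le1/(2d)$, then $|v^\top x|\ge d^{-1/2}/2$. So the smallest eigenvalue of $\pM$ is bounded below over $\Omega\times\cP$. The anchors are regular with a common constant, and the first three derivatives of $\ell_i$ are uniformly bounded. Every bound in the proof of Theorem \ref{thm1}, and the expansion in (\ref{mle}), is therefore uniform over $\Omega\times\cP$. This proves the first claim.

For the second, give all records to one Worker and let $\beta_0$ be uniform on $\Omega$. Given the protocol's randomness, its output takes at most $2^B$ values. Hence $P(\|\hat\beta-\beta_0\|\le A/\sqrt N)\le2^B(A/\sqrt N)^d$. For a $\sqrt N$-consistent protocol, the left side is at least $1/2$ for some fixed $A$ and all large $N$. \qed

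\section{Proof of Theorem \ref{thm3}(a)}

Throughout, $N$ is large, $C$ denotes constants depending only on $d$, and $\|\cdot\|$ is the Euclidean norm. By padding the messages we may assume $B\ge\log_2N$. We bound the average success probability under a prior and an allocation rule that do not depend on the protocol. The bound is uniform over deterministic protocols, so it extends to randomized ones by conditioning on their randomness.

\subsection{The prior and the allocation}

Let
\[
g=\lfloor L/(200d^2)\rfloor,\qquad \cX=\{0,1/g,\dots,1\}^d,\qquad G=|\cX|\asymp L^d,\qquad D=2G.
\]
Identify functions on $\cX\times\{0,1\}$ with vectors in $\mR^D$, and multiply functions pointwise. Put $p_\beta(x,y)=P_\beta(Y=y\mid X=x)$ and $s_\beta=\partial p_\beta/\partial\beta_1$. Then $|s_\beta|\le1/4$ and $s_\beta(x,0)+s_\beta(x,1)=0$.

Under the prior, $\beta$ is uniform on $\Omega$. Independently, $\zeta$ is uniform on the ball of radius $N^{-0.1}$ in $\{\zeta\in\mR^{\cX}:\sum_x\zeta(x)=0\}$. The design puts mass $\{1+\zeta(x)\}/G$ at $x$. It lies in $\cP$, because the mass within distance $t$ of $e_j$ is at least $(tg)^d/(2G)\ge(t/4)^d$. The histogram $H\in\mZ^D$ of the sample is multinomial with probability vector
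\[
q_{\beta,\zeta}=(1+\zeta)p_\beta/G .
\]
Its entries are at least $c_0/G$, where $c_0>0$ depends only on $d$.

Let $K_0=\lceil N^{0.04}\rceil$, $T=\lceil N^{0.01}\rceil$ and $R=\lceil N^{0.9}\rceil$. Draw $U_1,\dots,U_{K_0}\in\mZ^D$ independently of everything else. All their coordinates are independent, and each is a sum of $T$ independent uniform variables on $\{0,\dots,R-1\}$. Put $U=\sum_kU_k$.

If $H\ge U$ coordinatewise, Worker $k\le K_0$ receives records with histogram $U_k$, and the last Worker receives $H-U$. Otherwise the last Worker receives everything. The entries of $U$ are at most $2N^{0.95}$, so Chebyshev's inequality gives $P(H\ge U)\to1$ uniformly over the prior.

Fix a deterministic protocol. Let $\omega_k$ be the message of Worker $k$ on input $U_k$, and let $\omega=(\omega_1,\dots,\omega_{K_0})$. Then $\omega$ is independent of $(\beta,\zeta,H)$. On the event $H\ge U$, the output is a function of $(\omega,H-U)$.

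Let $\alpha_k$ be the probability of the observed message $\omega_k$. Call $\omega$ \emph{typical} if $\alpha_k\ge2^{-2B}$ for all $k$. This fails with probability at most $K_02^{-B}=o(1)$. Below, $E_q$ denotes expectation when $H$ is multinomial with probability vector $q$.

\subsection{The messages reveal few directions}

The proof of the next lemma follows the plan of Hosseini et al.\ (2018). Its first step is the Riesz product proof of the lemma of Chang (2002).

\begin{lemma}\label{lem1}
For each typical $\omega$ there is a subspace $\cV\subset\mR^D$, containing the constant vector $\mathbf 1$, with $\dim\cV\le1+900B/\log_2N$ and the following property. Let $q$ be a probability vector with entries at least $c_0/G$. Let $\Delta\perp\cV$ satisfy $\|\Delta\|_1\le N^{-0.48}$, and let $f:\mZ^D\to[0,1]$ vanish outside $\{0,\dots,N\}^D$. Then, uniformly in all these choices,
\[
E_{q+\Delta}\{f(H-U)\mid\omega\}-E_q\{f(H-U)\mid\omega\}=o(1).
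\]
\end{lemma}

\begin{proof}
Given $\omega$, the $U_k$ are independent. Let $\varphi_k$ be their conditional characteristic functions on the torus $(\mR/2\pi\mZ)^D$. Put $\rho=3\pi/R$.

\emph{Step 1: large Fourier coefficients.} Call a family $\theta^1,\dots,\theta^J$ \emph{dissociated} if every nontrivial combination with coefficients in $\{-1,0,1\}$ has a coordinate at distance at least $\rho$ from $2\pi\mZ$. At such a coordinate, the characteristic function of the uniform law on $\{0,\dots,R-1\}$ has modulus at most $\pi/(R\rho)=1/3$. So the unconditional characteristic function of $U_k$ has modulus at most $3^{-T}$ at each such combination.

Take a dissociated family with $J\le T$, and fix $k$ and the message $\omega_k$. Put $t_j=|\varphi_k(\theta^j)|$ and $W_j=\cos\{U_k^\top\theta^j-\arg\varphi_k(\theta^j)\}$, so that $W_j$ has conditional mean $t_j$. Jensen's inequality, and the bound $e^{tw}\le\cosh t+w\sinh t$ for $|w|\le1$, give
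\[
\alpha_ke^{\sum t_j^2}\le Ee^{\sum t_jW_j}\le e^{\sum t_j^2/2}\,E\prod_j(1+W_j\tanh t_j)\le e^{\sum t_j^2/2}(1+3^J3^{-T}).
\]
Here the expectations are unconditional, and the last step expands the product into $3^J$ characters. Hence $\sum_j|\varphi_k(\theta^j)|^2\le2\log(2/\alpha_k)$.

Call $\theta$ \emph{large} if $\sum_k|\varphi_k(\theta)|^2\ge K_0/2$. Summing over $k$ shows that a dissociated family of $J\le T$ large frequencies has
\begin{equation}\label{chang}
J\le4(2B+1)\log2\le9B.
\end{equation}
Since $9B<T$ and subfamilies remain dissociated, (\ref{chang}) holds without the restriction $J\le T$.

\emph{Step 2: the subspace.} For a frequency $\theta$, let $\vartheta\in(-\pi,\pi]^D$ have coordinates $\vartheta_l\equiv\theta_l-\theta_1$ modulo $2\pi$. Define
\[
\Gamma=\Big\{\theta:\ \|\vartheta\|_\infty\le N^{-0.49},\ \ \sum_k\big(1-|\varphi_k(\theta)|^2\big)\le N^{0.01}\Big\}.
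\]
Choose $\theta^1,\theta^2,\ldots\in\Gamma$ for as long as possible so that each $\vartheta^j$ has sup-norm distance at least $2\rho$ from the span of $\mathbf 1,\vartheta^1,\dots,\vartheta^{j-1}$. This stops after $r\le D$ steps. Let $\cV$ be the final span. Then $\vartheta$ is within $2\rho$ of $\cV$ for every $\theta\in\Gamma$.

Consider the frequencies $2^l\theta^j$ with $j\le r$ and $1\le2^l\le N^{0.01}$. For an integer $a$ we have $1-\cos at\le a^2(1-\cos t)$. Applied to the difference of two conditionally independent copies of $U_k$, this gives $1-|\varphi_k(a\theta)|^2\le a^2\{1-|\varphi_k(\theta)|^2\}$. As $N^{0.03}\le K_0/2$, all these frequencies are large.

They are also dissociated. A nontrivial combination equals $\sum_ja_j\theta^j$, with integers $|a_j|\le2N^{0.01}$ that are not all zero. The last nonzero $a_j$ shows that $\|\sum_ja_j\vartheta^j\|_\infty\ge2\rho$, while this norm is at most $2DN^{-0.48}=o(1)$. So the difference of two coordinates of the combination is at distance at least $2\rho$ from $2\pi\mZ$. One of the two coordinates is then at distance at least $\rho$. Now (\ref{chang}) yields $0.01\,r\log_2N\le9B$, which is the dimension bound.

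\emph{Step 3: invariance.} For real $|t|\le N^{0.1}$, the vector $q(t)=q+t\Delta$ is a probability vector with entries at least $c_0/(2G)$. Put $F(t)=E_{q(t)}\{f(H-U)\mid\omega\}\in[0,1]$. Fourier inversion, with normalized measure on the torus, gives
\[
F(t)=\int\hat f(\theta)\chi_t(\theta)\prod_k\overline{\varphi_k(\theta)}\,d\theta,\qquad
\chi_t(\theta)=\Big\{\sum_lq_l(t)e^{\mathrm i\theta_l}\Big\}^N,
\]
where $|\hat f|\le(N+1)^D=\exp\{(\log N)^{O(1)}\}$.

If $\theta$ violates the first condition in $\Gamma$, then
\[
|\chi_t(\theta)|^2=\Big[1-\sum_{l,l'}q_l(t)q_{l'}(t)\{1-\cos(\theta_l-\theta_{l'})\}\Big]^N\le\exp\{-N^{0.02}/(CG^2)\}.
\]
If it violates the second, then $\prod_k|\varphi_k(\theta)|\le\exp(-N^{0.01}/2)$. Hence $F(t)=F_\Gamma(t)+o(1)$ for real $|t|\le N^{0.1}$, where the polynomial $F_\Gamma$ is the integral over $\Gamma$.

For $\theta\in\Gamma$, the relation $\Delta\perp\cV$ gives
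\[
\Big|\sum_l\Delta_le^{\mathrm i\theta_l}\Big|\le|\Delta^\top\vartheta|+\|\Delta\|_1\|\vartheta\|_\infty^2\le N^{-0.48}(2\rho+N^{-0.98})\le CN^{-1.38}.
\]
Thus $|\chi_t(\theta)|\le2$ and $|F_\Gamma(t)|\le2(N+1)^D$ for all complex $|t|\le N^{0.3}$. By Cauchy's estimates, the Taylor polynomial of $F_\Gamma$ of degree $10D$ approximates it on $|t|\le N^{0.1}$ within $4(N+1)^DN^{-2D}=o(1)$.

The real part of this Taylor polynomial is therefore within $o(1)$ of $F$ on $[-N^{0.1},N^{0.1}]$, and is bounded by $2$ there. By Markov's inequality for polynomials, its derivative on this interval is at most $2(10D)^2N^{-0.1}=o(1)$ in absolute value. So $F(1)-F(0)=o(1)$.
\end{proof}

\subsection{Few directions do not determine the parameter}

The next lemma says that, for most $\beta$, a change in $\beta_1$ can be hidden from $\cV$ by a change $\gamma$ of the design and a small departure $\xi$ from the model.

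\begin{lemma}\label{lem2}
Fix $\eta\in(0,1)$. For large $N$ and every subspace $\cV\subset\mR^D$ containing $\mathbf 1$, there is a set $\cB\subset\Omega$ of Lebesgue measure $|\cB|\le C(\dim\cV)^2/(\eta^2G)$ with the following property. For $\beta\in\Omega\setminus\cB$ there are $\gamma_\beta\in\mR^{\cX}$ and $\xi_\beta\in\mR^D$, measurable in $\beta$, such that
\[
\sum_x\gamma_\beta(x)=0,\quad\|\gamma_\beta\|\le N^{0.01},\quad\|\xi_\beta\|\le3\eta\sqrt G,\quad s_\beta+\gamma_\beta p_\beta+\xi_\beta\perp\cV.
\]
\end{lemma}

\begin{proof}
Let $\cB$ be the relatively open set of $\beta\in\Omega$ for which
\[
\{s_\beta+\gamma p_\beta+\xi:\ \|\gamma\|\le N^{0.01},\ \|\xi\|\le\eta\sqrt G\}
\]
does not meet $\cV^\perp$. The triples $(\beta,\gamma,\xi)$ that give a point of $\cV^\perp$ form a compact set, so we can choose $(\gamma,\xi)$ measurably for $\beta\notin\cB$. Orthogonality to $\mathbf 1$ gives $\sum\gamma=-\sum\xi$, so the mean $\bar\gamma$ satisfies $|\bar\gamma|\le\sqrt2\eta$. Then $\gamma_\beta=\gamma-\bar\gamma$ and $\xi_\beta=\xi+\bar\gamma p_\beta$ have the stated properties. It remains to bound $|\cB|$, which we may assume is positive. Write $\nu=\dim\cV$.

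\emph{Step 1: duality.} For $\beta\in\cB$, separation gives a unit vector $v\in\cV$ with
\begin{equation}\label{sep}
\langle v,s_\beta\rangle>N^{0.01}\Big\|\sum_yv(\cdot,y)p_\beta(\cdot,y)\Big\|+\eta\sqrt G .
\end{equation}
The inequality is strict, so $v$ can be chosen measurably from a countable dense set. Put $w_\beta=v(\cdot,1)$ and $u_\beta=-v(\cdot,0)$. These lie in fixed subspaces $\cV_1,\cV_0\subset\mR^{\cX}$ of dimension at most $\nu$.

Let $c_1=1/(1+e^d)$. We have $p_\beta(x,0)\ge c_1$, $p_\beta(x,1)=e^{\beta^\top x}p_\beta(x,0)$ and $\|s_\beta\|\le\sqrt G$. So (\ref{sep}) implies
\begin{equation}\label{ratio}
\|u_\beta-e^{\beta^\top x}w_\beta\|\le\varepsilon:=c_1^{-1}\sqrt G\,N^{-0.01}.
\end{equation}
It also implies $4\eta\sqrt G\le\|u_\beta\|_1+\|w_\beta\|_1\le c_1^{-1}\|w_\beta\|_1+\varepsilon\sqrt G$. Hence $\|w_\beta\|_1\ge2c_1\eta\sqrt G$ for large $N$. Since $\|w_\beta\|\le1$, the Cauchy--Schwarz inequality shows that
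\begin{equation}\label{spread}
S_\beta=\{x:|w_\beta(x)|\ge c_1\eta/\sqrt G\}\quad\text{has at least }c_1^2\eta^2G\text{ points}.
\end{equation}
For $\beta\in\mR^d\setminus\cB$ set $w_\beta=u_\beta=0$, so that (\ref{ratio}) holds for all $\beta$.

\emph{Step 2: random shifts.} Put $\lambda=|\cB|/4^d$ and $r=\lceil4\nu/\lambda\rceil\le5\nu/\lambda$. Let $b$ be uniform on $\Omega$ and $a_0,\dots,a_r$ uniform on $[-2,2]^d$, all independent. Given $b$, the vectors $w_{a_0+b},\dots,w_{a_r+b}$ are i.i.d.\ elements of $\cV_1$.

Form the matrix with these vectors as columns, and let $\Pi$ be the orthogonal projection of $\mR^{r+1}$ onto its row space. The trace of $\Pi$ is at most $\nu$. By exchangeability, $P(\Pi_{00}>1/2)\le2\nu/(r+1)\le\lambda/2$. Column $0$ of $\mathrm{Id}-\Pi$ is a linear relation among the vectors. Its entry $0$ is $1-\Pi_{00}$, and its other entries have sum of squares $\Pi_{00}(1-\Pi_{00})$. So, when $\Pi_{00}\le1/2$,
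\begin{equation}\label{span}
w_{a_0+b}=\sum_{j=1}^rt_jw_{a_j+b}\quad\text{for some }t\in\mR^r\text{ with }\|t\|\le1 .
\end{equation}

The event $a_0+b\in\cB$ has probability $\lambda$, so (\ref{span}) has conditional probability at least $1/2$ given this event. Given this event, $a_0+b$, $b$ and $(a_1,\dots,a_r)$ are independent and $b$ is uniform on $\Omega$, because $\cB-\Omega\subset[-2,2]^d$. We can therefore fix $\beta^*\in\cB$ and $a_1,\dots,a_r$ so that (\ref{span}), with $w_{\beta^*}$ on the left, holds for all $b$ in a set $\Omega'\subset\Omega$ with $|\Omega'|\ge|\Omega|/2$.

Multiply (\ref{span}) by $e^{b^\top x}$ and use (\ref{ratio}). For $b\in\Omega'$, the function $e^{b^\top x}w_{\beta^*}$ lies within distance $e^{2d}\sqrt r\,\varepsilon$ of
\[
\mathcal E=\sum_{j=1}^re^{-a_j^\top x}\,\cV_0 .
\]
This space does not depend on $b$ and has dimension at most $r\nu$.

\emph{Step 3: the exponentials have high rank.} Suppose that $r\nu<c_1^2\eta^2G$. By (\ref{spread}), there is a unit vector $\psi\perp\mathcal E$ supported on $S_{\beta^*}$. As $r\le G$,
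\[
\Big|\sum_{x\in\cX}\psi(x)w_{\beta^*}(x)e^{b^\top x}\Big|\le N^{-0.01+o(1)}\qquad(b\in\Omega').
\]
The sum is a polynomial $\Phi$ in the variables $e^{b_1/g},\dots,e^{b_d/g}$, of degree at most $g$ in each. Its $G$ coefficients have Euclidean norm at least $c_1\eta/\sqrt G=N^{-o(1)}$. In these variables $\Omega'$ becomes a subset of $[-3,3]^d$ of measure at least $(eg)^{-d}$.

We use the inequality of Brudnyi and Ganzburg (1973): if $\Phi$ has total degree at most $k$ and $\mathcal A$ is a measurable subset of a convex body $\mathcal K\subset\mR^d$, then
\[
\sup_{\mathcal K}|\Phi|\le(4d|\mathcal K|/|\mathcal A|)^k\sup_{\mathcal A}|\Phi|.
\]
With $k=dg$, the factor is at most $(Cg^d)^{dg}\le N^{0.005+o(1)}$ by the choice of $g$. So $|\Phi|\le N^{-0.005+o(1)}$ on $[-1,1]^d$. By Bernstein's growth inequality in each variable and Cauchy's estimates, every coefficient is at most $(1+\sqrt2)^{dg}=N^{o(1)}$ times this bound. This contradicts the lower bound on the coefficients.

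Hence $5\nu^2/\lambda\ge r\nu\ge c_1^2\eta^2G$, which is the required bound on $|\cB|=4^d\lambda$.
\end{proof}

\subsection{Completion of the proof}

Fix $A$ and $\eta$, and put $\tau=2A/\sqrt N$. Define
\[
\sigma_\omega(\beta,\zeta)=P_{\beta,\zeta}\big(H\ge U,\ |\hat\beta_1-\beta_1|<\tau/2\ \big|\ \omega\big).
\]
For typical $\omega$, take $\cV$ from Lemma \ref{lem1}. The assumption on $B$ gives $\dim\cV=o(\sqrt G)$, so the set $\cB$ of Lemma \ref{lem2} has measure $o(1)$. For $\beta\notin\cB$ put
\[
\beta'=\beta+\tau e_1,\qquad\zeta'=\zeta+\tau\gamma_\beta,\qquad\Delta=\tau(s_\beta+\gamma_\beta p_\beta+\xi_\beta)/G.
\]
Then $\Delta\perp\cV$ and $\|\Delta\|_1\le N^{-0.48}$. A Taylor expansion gives, entry by entry,
\[
G(q_{\beta',\zeta'}-q_{\beta,\zeta}-\Delta)=-\tau\xi_\beta+O(\tau N^{-0.1}).
\]
The $\chi^2$ divergence between $q_{\beta',\zeta'}$ and $q_{\beta,\zeta}+\Delta$ is thus at most $C\tau^2\{\eta^2+o(1)\}$. By Pinsker's inequality, the two multinomial laws are within $CA\eta+o(1)$ in total variation.

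Given $\omega$, the events defining $\sigma_\omega(\beta,\zeta)$ and $\sigma_\omega(\beta',\zeta')$ require $H-U$ to lie in two disjoint subsets of $\{0,\dots,N\}^D$. Apply Lemma \ref{lem1} to the indicator of the second subset. Together with the total variation bound, this gives
\begin{equation}\label{pair}
\sigma_\omega(\beta,\zeta)+\sigma_\omega(\beta',\zeta')\le1+CA\eta+o(1).
\end{equation}

Set $\gamma_\beta=0$ on $\cB$. The map $(\beta,\zeta)\mapsto(\beta',\zeta')$ shifts $\beta$ by $\tau e_1$. Given $\beta$, it shifts a uniform law on a ball of radius $N^{-0.1}$ and dimension $G-1$ by at most $\tau N^{0.01}$. The image of the prior is therefore within $\tau+G\tau N^{0.11}=o(1)$ of the prior in total variation.

Integrating (\ref{pair}) now shows that the prior mean of $\sigma_\omega$ is at most $1/2+CA\eta+o(1)$. The message vector $\omega$ is typical, and $H\ge U$, with probability $1-o(1)$. So the prior average of $P(\sqrt N\|\hat\beta-\beta\|\ge A)$ is at least $1/2-CA\eta-o(1)$. Let $N\to\infty$ and then $\eta\to0$. The argument treats each large $N$ separately, so it also applies along subsequences. \qed

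\section{Proof of Theorem \ref{thm3}(b)}

Split $x=(x_{(1)},x_{(2)})$ into blocks of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, and split $\beta$ in the same way. The logistic score of one record factors as $\phi(\beta,x)\,\varrho(\beta,x,y)$, where
\[
\phi(\beta,x)=\frac{x\exp(\beta_{(1)}^\top x_{(1)})}{1+\exp(\beta^\top x)},\qquad
\varrho(\beta,x,y)=y\exp(-\beta_{(1)}^\top x_{(1)})-(1-y)\exp(\beta_{(2)}^\top x_{(2)}).
\]
We have $E\{\varrho(\beta_0,X,Y)\mid X\}=0$. This residual is known from doubly robust estimation in logistic models (Tan, 2019). Because of its zero mean, only $\varrho$ has to be approximated accurately.

Let $\phi_k(\beta,\cdot)$ be the Bernstein polynomial of $\phi(\beta,\cdot)$ of degree $k$ in each coordinate of $x$. Let $\epsilon_k$ be the largest difference between $\phi_k\varrho$ and $\phi\varrho$, or between their first or second $\beta$-derivatives, over $\beta\in[-2,2]^d$, $x\in[0,1]^d$ and $y\in\{0,1\}$. The Bernstein operator commutes with $\beta$-derivatives and converges uniformly on bounded equicontinuous families. Hence $\epsilon_k\to0$.

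Take $k\le\log\log N$. Let $\tilde\varrho$ be $\varrho$ with both exponentials replaced by their Taylor polynomials of degree $J=\lceil2L\rceil$. Since $J!=N^{2-o(1)}$, the error and its first two $\beta$-derivatives are $O(1/N)$. The function
\[
\Psi(\beta)=N^{-1}\sum_i\phi_k(\beta,X_i)\,\tilde\varrho(\beta,X_i,Y_i)
\]
is a known linear combination of moments $\sum_iY_iX_i^\alpha$ and $\sum_i(1-Y_i)X_i^\alpha$. In each moment the exponents are at most $k+J$ in one block and at most $k$ in the other. The number of moments is at most
\[
2\{(k+J+1)(k+1)\}^{\lceil d/2\rceil}=O\{(kL)^{\lceil d/2\rceil}\}.
\]

The Workers send their contributions to these moments together with (\ref{sums}), using anchors $e_1,\dots,e_d$ and $m=\lfloor d/2\rfloor$. The Master computes $\hat\beta_p$ and outputs $\hat\beta=\hat\beta_p-\dot\Psi(\hat\beta_p)^{-1}\Psi(\hat\beta_p)$. The monomial coefficients of $\phi_k\tilde\varrho$, and of its first two $\beta$-derivatives, have absolute sum $O(3^{kd})=N^{o(1)}$. So rounding changes $\Psi$ and these derivatives by at most $N^{-1+o(1)}$.

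At $\beta_0$, the summands $(\phi_k-\phi)\varrho$ have mean zero and are bounded by $\epsilon_k$. Therefore, uniformly over $\Omega\times\cP$,
\[
\Psi(\beta_0)=N^{-1}\dot\ell(\beta_0)+O_p(\epsilon_kN^{-1/2})+o(N^{-1/2}),\qquad
\dot\Psi(\hat\beta_p)=-\pM+O(\epsilon_k)+o_p(1),
\]
and the second derivatives of $\Psi$ are bounded. By Appendix B, $\pM^{-1}$ is uniformly bounded and $\hat\beta_p-\beta_0=o_p(N^{-1/4})$. For $k\ge k_0(d)$, a Taylor expansion as in (\ref{newton}) gives
\[
\sqrt N(\hat\beta-\beta_0)=\pM^{-1}N^{-1/2}\dot\ell(\beta_0)+O_p(\epsilon_k)+o_p(1).
\]
Taking $k=k_0$ proves the first claim. Letting $k\to\infty$ with $k^{\lceil d/2\rceil}\le a_N$ and $k\le\log\log N$ proves the second. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berkson, J. (1944). Application of the logistic function to bio-assay. \emph{J. Amer. Statist. Assoc.} 39, 357--365.

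Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 399--419.

Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2018). Optimality of linear sketching under modular updates. arXiv:1809.09063.

Huang, C. and Huo, X. (2019). A distributed one-step estimator. \emph{Math. Program.} 174, 41--76.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

Li, K. and Yang, J. (2018). Score-matching representative approach for big data analysis with generalized linear models. arXiv:1811.00462.

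Linke, Yu. Yu. and Borisov, I. S. (2023). An approach to constructing explicit estimators in nonlinear regression. \emph{Siberian Adv. Math.} 33, 338--346.

Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. \emph{Statist. Probab. Lett.} 155, 108577.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, F., Huang, D., Zhu, Y. and Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.

Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.

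Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 3321--3363.

Zhu, X., Li, F. and Wang, H. (2021). Least-square approximation for a distributed system. \emph{J. Comput. Graph. Statist.} 30, 1004--1018.

\endgroup
\end{document}
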